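# On the Integrality Gaps of Column Generation Formulations for the RWA Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case quality of the linear programming bounds for the Routing and Wavelength Assignment (RWA) problem, in directed networks with $m$ fiber links and no wavelength conversion, when the number of accepted connections is maximized. The path formulation is known to have integrality gap $\Theta(\sqrt m)$. We prove that the maximal independent set formulation has gap $O(m^{8/17}\log^{3/17}m)$, for all traffic matrices and all numbers $W$ of wavelengths. For each fixed $W$, its bound can nevertheless exceed that of the independent routing configuration formulation by a factor $\Omega(m^{1/3})$. The worst-case gap of the latter, over networks of all sizes, is exactly $1/(1-(1-1/W)^W)$. The three levels of the hierarchy of Jaumard, Meyer and Thiongane therefore have polynomially separated worst-case gaps.

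**Key Words:** WDM network; RWA problem; column generation; integrality gap; arc-disjoint paths.

## 1 Introduction

Column generation formulations of the RWA problem come in three families. Their columns are single paths (PATH), independent sets of a conflict graph (MAX_IS, due to Ramaswami and Sivarajan [2]), or independent routing configurations that respect the demands (IRC, due to Lee, Lee and Park [3]). Jaumard, Meyer and Thiongane [1] proved that the IRC bound dominates the MAX_IS bound, which dominates the PATH bound. For each comparison they gave an instance with ratio $5/4$. This leaves open how large the ratios can be, and whether the three formulations differ in the worst case by more than a constant.

The two ends of the hierarchy are the better understood. With one wavelength, PATH is the multicommodity flow relaxation of the maximum disjoint paths problem. In a network with $m$ arcs its gap is $O(\sqrt m)$ (Srinivasan [4], Kolliopoulos and Stein [5]), and the grid of Garg, Vazirani and Yannakakis [6] attains this order. For undirected or acyclic networks with $n$ nodes the gap is $O(\sqrt n)$ (Chekuri, Khanna and Shepherd [7]). Such bounds extend to several wavelengths by filling one wavelength at a time (Wan and Liu [8], Awerbuch et al. [9]). The same greedy argument bounds the gap of IRC by $e/(e-1)$. For MAX_IS, we know of no earlier bound in terms of $m$ better than the $O(\sqrt m)$ inherited from PATH.

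Our main result is that, in every directed network and for every number of wavelengths, the gap of MAX_IS is $O(m^{8/17}\log^{3/17}m)$. We also show that, for a fixed number of wavelengths, the MAX_IS bound can be $\Omega(m^{1/3})$ times the IRC bound, and that the greedy estimate for IRC is best possible. We do not determine the exact exponent for MAX_IS. The results concern the values of the relaxations. They give no polynomial-time approximation algorithm, and a ratio $m^{1/2-\varepsilon}$ is NP-hard to achieve for any fixed $\varepsilon>0$ [10].

Section 2 fixes the notation and Section 3 collects three tools. Sections 4, 5 and 6 treat PATH, MAX_IS and IRC in turn. The strengthened hierarchy is stated in Section 7, and open questions in Section 8.

## 2 Statement of the max-RWA problem

An instance consists of a directed multigraph $G=(V,E)$ with $m\ge2$ arcs, a number $W$ of wavelengths, and a number $T_{sd}\in\mathbb N$ of requested connections from $v_s$ to $v_d$, for $s\ne d$. An accepted connection receives a path and a wavelength. Paths with the same wavelength must be arc-disjoint. We denote by $z^*$ the maximum number of accepted connections.

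Let $\mathcal P_{sd}$ be the set of elementary paths from $v_s$ to $v_d$, for the pairs with $T_{sd}>0$. Two paths *meet* if they share an arc. The relaxation of PATH, aggregated over the wavelengths, is
$$
z_{\rm PATH}=\max\Big\{\sum_P x_P:\ \sum_{P\ni e}x_P\le W\ \ (e\in E),\quad \sum_{P\in\mathcal P_{sd}}x_P\le T_{sd}\ \ \text{for all } s,d,\quad x\ge0\Big\}.
$$

A *configuration* $C$ is a set of pairwise arc-disjoint paths from the sets $\mathcal P_{sd}$. Put $a^C_{sd}=|C\cap\mathcal P_{sd}|$ and consider the program
$$
\max\Big\{\sum_C|C|\,w_C:\ \sum_Cw_C\le W,\quad \sum_Ca^C_{sd}w_C\le T_{sd}\ \ \text{for all } s,d,\quad w\ge0\Big\}.\tag{1}
$$
Let $z_{\rm IS}$ be its value when all configurations are allowed. Let $z_{\rm IRC}$ be its value when only those with $a^C\le T$ are allowed.

By [1, Proposition 6], $z_{\rm IS}$ is the common relaxation value of the formulations MAX_IS, IRC_RL and MAX_IRC_RL, and $z_{\rm IRC}$ is that of IRC and MAX_IRC. Moreover
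$$
z^*\le z_{\rm IRC}\le z_{\rm IS}\le z_{\rm PATH}.\tag{2}
$$
The *gap* of a formulation on an instance with $z^*>0$ is its relaxation value divided by $z^*$.

## 3 Preliminary results

### 3.1 Reduction to one wavelength

The first lemma is the argument of [8, 9], applied to the relaxations.

**Lemma 1** *Let $X\in\{\mathrm{IRC},\mathrm{IS},\mathrm{PATH}\}$ and $\gamma\ge1$. Suppose that $z_X\le\gamma z^*$ for every instance on $G$ with one wavelength. Then every instance on $G$ satisfies*
$$
z^*\ge\Big(1-\big(1-\tfrac1{\gamma W}\big)^W\Big)z_X\ge\frac{z_X}{\gamma+1}.
$$

**Proof.** Fill the wavelengths in turn, each one optimally. Suppose that $N$ connections have been accepted and that the residual traffic is $T'$. Take an optimal solution of the original relaxation, serving $y_{sd}\le T_{sd}$ units for each pair, and divide its weights by $W$.

For PATH, multiply the weights on $\mathcal P_{sd}$ by $T'_{sd}/T_{sd}$. For IS, keep each such path of a configuration with probability $T'_{sd}/T_{sd}$. For IRC, truncate $a^C_{sd}$ to $\min\{a^C_{sd},T'_{sd}\}$, which is at least $a^C_{sd}T'_{sd}/T_{sd}$ because $a^C\le T$. In each case we obtain a feasible fractional solution for one wavelength and traffic $T'$, of value at least
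$$
\frac1W\sum_{s,d}y_{sd}\frac{T'_{sd}}{T_{sd}}\ge\frac{z_X-N}{W}.
$$
The next wavelength thus accepts at least $(z_X-N)/(\gamma W)$ connections. This gives the first inequality. The second follows from $(1-1/(\gamma W))^W\le e^{-1/\gamma}\le\gamma/(\gamma+1)$. □

### 3.2 Counting clashes

Let $W=1$ and write $h=z^*$. Distinguish the $T_{sd}$ requests of each pair by *labels* $(s,d,1),\dots,(s,d,T_{sd})$. A *labeled walk* is a walk from $v_s$ to $v_d$ carrying one of these labels. Two labeled walks *clash* if they share an arc or a label. In particular, each one clashes with itself.

**Lemma 2** *For every finite family of labeled walks with weights $\nu\ge0$,*
$$
\Big(\sum_R\nu(R)\Big)^2\le h\sum_{(R,R')\ \mathrm{clashing}}\nu(R)\nu(R'),
$$
*where the last sum is over ordered pairs.*

**Proof.** Motzkin and Straus [11] proved that a graph with adjacency matrix $A$ and stability number $\alpha$ satisfies $(\sum_i\nu_i)^2\le\alpha\,\nu^{\mathsf T}(A+\mathrm{Id})\nu$ for all $\nu\ge0$. Every walk contains an elementary path with the same ends, so a family without clashes between distinct members yields a feasible routing. Hence the graph of clashes has $\alpha\le h$. □

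### 3.3 A grid network

Let $H(L,K)$ be the grid with $L$ rows and $2KL$ columns, with arcs directed rightwards and downwards. Replace each grid node by an arc, so that paths through a common grid node meet. Divide the columns into $2K$ consecutive blocks of $L$ columns.

For $1\le a\le K$ and $1\le i\le L$, define *lane* $(a,i)$ as follows. It starts at the top of the $i$th column of block $a$ and descends to row $L+1-i$. It then runs right to the $i$th column of block $2K+1-a$, and descends to the bottom.

Two properties will be used. The first is immediate, and the second follows from planarity.

- **(G1)** For fixed $a$, the $L$ lanes $(a,i)$ are disjoint.
- **(G2)** Two paths from the top to the bottom meet if their entry columns and their exit columns are in opposite orders.

We shall attach sources without incoming arcs to the top, and destinations without outgoing arcs to the bottom. With one terminal arc per column, the network has at most $6KL^2$ arcs.

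## 4 Path modeling

The results of this section are known [4, 5, 6]. We include short proofs because Lemma 3 is needed later.

**Lemma 3** *Let $W=1$. Consider weighted labeled paths of total weight $F>0$, such that every arc and every label carries weight at most 1. Then $F^2\le6mh$.*

**Proof.** The weighted sum of the path lengths is at most $m$. Hence $F\le m$, and the paths with at most $2m/F$ arcs have weight at least $F/2$. Each of them clashes with weight at most $2m/F+1\le3m/F$. Lemma 2, applied to these paths, gives $F/2\le3mh/F$. □

**Proposition 1** *Every instance satisfies $z_{\rm PATH}\le(1+\sqrt{6m})\,z^*$. For all $W,L\ge1$, some instance with $W$ wavelengths and at most $6L^2$ arcs satisfies $z_{\rm PATH}\ge\frac L2z_{\rm IS}>0$.*

**Proof.** For $W=1$, spread the flow of each pair evenly over its labels. Lemma 3 gives $z_{\rm PATH}\le\sqrt{6m}\,z^*$, and Lemma 1 gives the first claim.

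In $H(L,1)$, attach a source to the top of column $i$ and its destination to the bottom of column $2L+1-i$, for $1\le i\le L$. Give each pair demand $W$. Any two paths meet, by (G2) or in a terminal arc, so $z_{\rm IS}=W$. Send $W/2$ units for pair $i$ along column $i$, row $i$ and column $2L+1-i$. Each grid node lies on at most two of these paths, so $z_{\rm PATH}\ge LW/2$. □

## 5 Maximal independent set modeling

### 5.1 A lower bound on the gap

**Proposition 2** *For all $W,L\ge1$, there is a planar acyclic instance with $W$ wavelengths and at most $6WL^3$ arcs such that $z^*=z_{\rm IRC}=W$ and $z_{\rm IS}=LW$.*

**Proof.** Take $H(L,K)$ with $K=LW$. For each $a\le K$, attach one source to all columns of block $a$, and its destination to all columns of block $2K+1-a$. Give each pair demand 1.

By (G2), paths of different pairs meet. A configuration with $a^C\le T$ therefore has at most one path, and $z^*=z_{\rm IRC}=W$.

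By (G1), each pair has a configuration of $L$ paths. Give each of these $K$ configurations weight $1/L$. The total weight is $W$ and every demand is met exactly, so $z_{\rm IS}=K$. □

Terminals of large degree are necessary here. Suppose that no pair has more than $\kappa T_{sd}$ arc-disjoint paths, where $\kappa\ge1$. Truncating the columns of (1) then gives $z_{\rm IS}\le\kappa z_{\rm IRC}$. Proposition 2 attains this bound with $\kappa=L$.

### 5.2 An upper bound on the gap

**Proposition 3** *There is an absolute constant $c$ such that every instance with $m\ge2$ arcs satisfies*
$$
z_{\rm IS}\le c\,m^{8/17}(\log m)^{3/17}z^*.
$$

The idea is to let a request borrow the paths of a configuration $C$ that need not serve it. The request follows one of its own paths for a few arcs and joins a path $P$ of $C$. It crosses a short bridge to a path $P'$ of $C$, and leaves $P'$ shortly before its own destination. A large gap forces many bridges to exist (Section 5.3). If there are few arcs, many requests can then borrow the same configuration. The remaining difficulty is to keep their entry and exit segments from accumulating on a few arcs (Sections 5.4 and 5.5).

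By Lemma 1 we may assume $W=1$. We also assume $z^*>0$, and write
$$
F=z_{\rm IS},\qquad h=z^*,\qquad r=F/h,\qquad \ell=1+\ln(2m).
$$

An optimal solution of (1), completed by the empty configuration, is a probability distribution. In each configuration and for each pair, choose one of the $T_{sd}$ labels uniformly at random, and give it to all paths of that pair. We obtain a distribution $\pi$ on finitely many labeled configurations, and discard those of probability zero.

From now on, paths of different labeled configurations are regarded as different objects. A path $P\in C$ has weight $x(P)=\pi(C)$. The following properties hold.

- The total weight is $\sum_C\pi(C)|C|=F$.
- Every arc and every label carries weight at most 1.
- Each configuration uses at most $h$ labels, since one path per label is a feasible routing.

In particular, Lemma 3 gives
$$
r^2h\le6m.\tag{3}
$$

Fix positive integers $b,k,p,q$, to be chosen in Section 5.6, such that
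$$
q\le p\le b\qquad\text{and}\qquad 1+p+q+\frac b2+\frac{km}{br}+kh\le\frac r4.\tag{4}
$$
The *prefix* of a path consists of its first $p$ arcs, and the *suffix* of its last $q$ arcs. The other arcs form its *core*. The core is empty if the path has at most $p+q$ arcs.

### 5.3 Bridges and transfers

Cut every path $Q$ of every configuration into $\lceil|Q|/b\rceil$ consecutive *pieces* of at most $b$ arcs. Each piece $I$ of $Q$ has weight $x(I)=x(Q)$. The pieces have total weight at most $m/b+F$, and those containing a given arc have weight at most 1.

A *bridge* of $C$ is a pair $(I,S)$, where $I$ is any piece and $S$ is a set of $k$ paths of $C$ that have the same label and whose cores all meet $I$. For each $C$, choose weights $y(I,S)\ge0$ on its bridges, with maximum sum $Y_C$ subject to
$$
\sum_Sy(I,S)\le x(I)\quad\text{for every piece }I,\qquad\sum_{(I,S):\,P\in S}y(I,S)\le k\quad\text{for every }P\in C.\tag{5}
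$$

**Lemma 4** $\sum_C\pi(C)Y_C\ge F/2$.

**Proof.** Let $Y=\sum_C\pi(C)Y_C$ and suppose that $Y<F/2$. For a given $C$, call a piece or a path of $C$ *tight* if its constraint in (5) is an equality. The tight pieces have weight at most $Y_C$. Since each bridge contains $k$ paths, at most $Y_C$ paths of $C$ are tight.

A tight piece meets at most $b$ paths of $C$, because these paths are arc-disjoint. A non-tight piece meets the cores of fewer than $k$ non-tight paths of each label, since otherwise $Y_C$ could be increased. It therefore meets the cores of at most $kh$ non-tight paths of $C$. Hence
$$
\sum_{P\in C\text{ non-tight}}\ \ \sum_{I\text{ meets the core of }P}x(I)\le bY_C+kh\Big(\frac mb+F\Big).
$$

Apply Lemma 2 to the non-tight paths of all configurations, whose weight is at least $F-Y>F/2$. Through its label, prefix and suffix, a path clashes with weight at most $1+p+q$. The clashes through its core are counted by the preceding inequality. We obtain
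$$
\frac{F^2}4<h\Big[F(1+p+q)+\frac{bF}2+kh\Big(\frac mb+F\Big)\Big].
$$
Division by $hF$ contradicts (4). □

For each bridge $(I,S)$ of positive weight, mark on every $P\in S$ one core arc that belongs to $I$. Order $S$ by the positions of the marked arcs along $I$.

A *transfer* of $C$ is a tuple $X=(I,S,P,P')$, where $P,P'\in S$ and either $P=P'$ or $P$ precedes $P'$. We call $P$ its first path and $P'$ its last path. The label of $X$ is their common label. The prefix of $X$ is that of $P$, and its suffix is that of $P'$. They have exactly $p$ and $q$ arcs, since the cores are nonempty. By using the marked arcs, one can walk within $P\cup I\cup P'$ from any arc of the prefix to any arc of the suffix.

Give $X$ the weight $u(X)=y(I,S)/k^2$. The transfers of $C$ have total weight at least $Y_C/2$. By (5), they satisfy the following.

- **(T1)** Those with a given first path have weight at most 1, and so do those with a given last path.
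- **(T2)** Those with given first and last paths have weight at most $1/k$.
- **(T3)** Those whose piece contains a given arc have weight at most 1.

On the set of transfers of all configurations, put $\mu(X)=\pi(C)u(X)$, where $X$ is a transfer of $C$. By Lemma 4 the total $\mu$-weight is at least $F/4$. By (T1), each label carries $\mu$-weight at most 1.

### 5.4 Grouping the transfers

The next lemma uses the greedy rule for set covering and its harmonic analysis [12].

**Lemma 5** *Consider finitely many objects with positive weights $\mu$, of total $M>0$. Suppose that each object $X$ has a set $A(X)$ of exactly $t\ge1$ arcs. There are disjoint groups of objects, of total weight at least $M/2$, such that:*

1. *the sets $A(X)$ of each group have a common arc;*
2. *each group has weight at least $Mt/(2m)$;*
3. *objects with equal sets are in the same group or are all ungrouped;*
4. *for every arc $f$,*
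$$
\sum_\Gamma\frac{\mu(\{X\in\Gamma:f\in A(X)\})}{\mu(\Gamma)}\le\ell .
$$

**Proof.** While the ungrouped objects have weight at least $M/2$, choose an arc that carries the largest ungrouped weight. Form a new group from all ungrouped objects whose sets contain it. Properties 1 and 3 are clear. By averaging over the arcs, each group has weight at least $g=Mt/(2m)$.

Let $d_i$ be the ungrouped weight carried by $f$ just before step $i$. The group $\Gamma_i$ formed at that step has weight at least $\max\{d_i,g\}$. The sum in Property 4 is therefore
$$
\sum_i\frac{d_i-d_{i+1}}{\mu(\Gamma_i)}\le\int_0^M\frac{dv}{\max\{v,g\}}=1+\ln\frac Mg\le\ell.\qquad\square
$$

Apply Lemma 5 to all transfers, using their suffixes. This gives *groups* $\Gamma$, each with a common suffix arc $e'(\Gamma)$. Apply it again inside each group, using the prefixes. This gives *subgroups* $\Delta\subseteq\Gamma$, each with a common prefix arc $e(\Delta)$. The subgroups have total $\mu$-weight at least $F/16$, and
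$$
\mu(\Delta)\ge\frac{p}{2m}\,\mu(\Gamma)\ge\frac{Fpq}{16m^2}.\tag{6}
$$

Two further facts hold for every configuration $C$.

- **(S1)** At most $|C|$ groups contain a transfer of $C$. Indeed, transfers with the same last path have the same suffix, and Property 3 applies.
- **(S2)** The transfers of $C$ in a subgroup $\Delta\subseteq\Gamma$ have $u$-weight at most $1/k$. Indeed, the paths of $C$ are arc-disjoint, so $e(\Delta)$ and $e'(\Gamma)$ determine the first and last paths, and (T2) applies.

### 5.5 Rerouting along one configuration

**Lemma 6** *Under condition (4),*
$$
\frac r{16}\le4+18b+\frac{4\ell pF}k+\frac{4\ell mq}{kp}+\frac{16m^2}{kFpq}.\tag{7}
$$

**Proof.** Fix $C$. Let $X=(I,S,P,P')$ be a transfer of $C$ in a subgroup $\Delta\subseteq\Gamma$. Let $X'$ be any transfer in $\Delta$, from any configuration. Define a *route* $R(X,X')$ as follows. It follows the prefix of $X'$ up to $e(\Delta)$, then goes within $P\cup I\cup P'$ to $e'(\Gamma)$, and then follows the suffix of $X'$ to its end.

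The first and last paths of $X'$ have the same label. The route is therefore a walk for that request, and we give it that label. Its weight is
$$
\nu(X,X')=u(X)\,\frac{\mu(X')}{\mu(\Delta)}.
$$
Let $N_C$ be the total weight of the routes defined from $C$. Summing over $X'$ first shows that
$$
\sum_C\pi(C)N_C=\sum_\Delta\mu(\Delta)\ge F/16.\tag{8}
$$

*Loads.* A route is contained in the union of four *parts*. Part 0 is $P\cup P'$, part 1 is $I$, part 2 is the prefix of $X'$, and part 3 is the suffix of $X'$. We claim that the routes whose part $i$ contains a given arc have weight at most $A_i$, where
$$
A_0=2,\qquad A_1=1,\qquad A_2=\frac{\ell|C|}k,\qquad A_3=\frac{2\ell m}{kp}.
$$
The first two bounds follow from (T1), (T3) and the arc-disjointness of $C$.

For any set $\mathcal B$ of transfers, (S2) shows that the routes with $X'\in\mathcal B$ have weight at most
$$
\frac1k\sum_\Delta\frac{\mu(\Delta\cap\mathcal B)}{\mu(\Delta)},\tag{9}
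$$
where the sum is over the subgroups that contain a transfer of $C$. We use (9) three times.

- Let $\mathcal B$ consist of the transfers whose prefix contains a given arc. By Property 4 for the second grouping, the subgroups of any one group contribute at most $\ell$ to the sum. With (S1), this gives $A_2$.
- Let $\mathcal B$ consist of the transfers whose suffix contains a given arc. By (6), the sum is at most $(2m/p)\sum_\Gamma\mu(\Gamma\cap\mathcal B)/\mu(\Gamma)$. Property 4 for the first grouping gives $A_3$.
- Let $\mathcal B$ consist of the transfers with a given label. Then $\mu(\mathcal B)\le1$. By (6), the routes with this label have weight at most $B=16m^2/(kFpq)$.

*Clashes.* A given route shares its label with weight at most $B$. If two routes share an arc in part 0 of both, they use a common path of $C$. By (T1), a given route does this with weight at most 4.

In every other clash, some arc lies in part $i\ge1$ of one route and in a part of index at most $i$ of the other. Parts 1, 2 and 3 have at most $b$, $p$ and $q$ arcs. The sum over ordered clashing pairs is thus at most
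$$
N_C\Big[4+B+2\big(3b+p(3+A_2)+q(3+A_2+A_3)\big)\Big].
$$
Since $q\le p\le b$, the bracket is at most $4+B+18b+4pA_2+2qA_3$. Lemma 2 now gives
$$
N_C\le h\Big[4+18b+\frac{4\ell p|C|}k+\frac{4\ell mq}{kp}+\frac{16m^2}{kFpq}\Big].
$$
Average with respect to $\pi$, use (8) and $\sum_C\pi(C)|C|=F$, and divide by $h$. □

### 5.6 Choice of the parameters

**Proof of Proposition 3.** We may assume that $r\ge m^{8/17}$. By (3), we may also assume that $m$ exceeds any absolute constant. Put $\varepsilon=1/1000$ and
$$
b=\lfloor\varepsilon r\rfloor,\qquad k=\Big\lfloor\frac{\varepsilon^2r^3}m\Big\rfloor,\qquad p=\Big\lfloor\frac{\varepsilon k}{\ell h}\Big\rfloor,\qquad q=\Big\lfloor\frac{\varepsilon rkp}{\ell m}\Big\rfloor.
$$
Inequality (3) gives $h\le6m^{1/17}$. Consequently
$$
b=\Omega(m^{8/17}),\qquad k=\Omega(m^{7/17}),\qquad p=\Omega(m^{6/17}/\ell),\qquad q=\Omega(m^{4/17}/\ell^2).
$$
For large $m$ all four integers are positive, and each floor is at least half its argument.

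We check (4), using (3). We have $p\le k\le6\varepsilon^2r\le b$. Since $\varepsilon rk/(\ell m)\le\varepsilon^3r^4/m^2\le36\varepsilon^3<1$, we also have $q\le p$. Finally, $km/(br)\le2\varepsilon r$ and $kh\le6\varepsilon^2r$. The sum in (4) is therefore at most $7\varepsilon r<r/4$.

The first four terms on the right of (7) are at most $4\varepsilon r$, $18\varepsilon r$, $4\varepsilon r$ and $4\varepsilon r$. Their sum is less than $r/32$. The last term is then at least $r/32$, that is,
$$
rkFpq\le512\,m^2.
$$
Substituting $F=rh$ and the chosen parameters yields
$$
rkFpq=\Omega\Big(\frac{r^3k^4}{\ell^3hm}\Big)=\Omega\Big(\frac{r^{15}}{\ell^3hm^5}\Big).
$$
Hence $r^{15}=O(\ell^3hm^7)$. One more application of (3) gives $r^{17}=O(\ell^3m^8)$. This proves the claim for one wavelength, and Lemma 1 extends it to all $W$. □

## 6 Independent routing configuration modeling

Let $\beta_W=1-(1-1/W)^W$. This ratio is classical for maximum coverage and related location problems [13]. We show that it is exact for IRC by realizing a standard coverage instance in a network.

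**Proposition 4** *Every instance satisfies $z^*\ge\beta_Wz_{\rm IRC}$. For each $W$, the constant $\beta_W$ cannot be increased, even for acyclic networks with $T_{sd}\le1$.*

**Proof.** With one wavelength, every column of IRC is a feasible routing, so $z_{\rm IRC}=z^*$. Lemma 1 with $\gamma=1$ gives the inequality.

Let $K$ be a large multiple of $W$ and let $D\ge2$. Define the set of requests
$$
J=\big\{(A,v):\ A\subseteq\{1,\dots,K\},\ |A|=K/W,\ v\in\{1,\dots,D\}^K\big\}.
$$
Each set $J_a=\{(A,v)\in J:a\in A\}$ has $L=|J|/W$ elements. Order $J_a$ first by a fixed order of the sets $A$, and then lexicographically in $v$, with the order of coordinate $a$ reversed. Denote this order by $<_a$.

Take $H(L,K)$ and give each request its own source and destination, with demand 1. If a request is the $i$th element of $J_a$, attach its source and destination to the two ends of lane $(a,i)$. By (G1), each $J_a$ is served by one configuration. Giving these configurations weight $W/K$ shows that $z_{\rm IRC}=|J|$.

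Now consider one wavelength of an integer solution. A path has *type* $(a,a')$ if it enters in block $a$ and leaves in block $2K+1-a'$. By (G2), at most one type of the form $(a,a)$ occurs.

For $a\ne a'$, (G2) forces the requests of type $(a,a')$ to be ordered identically by $<_a$ and $<_{a'}$. These orders disagree on two requests that differ only in coordinate $a$ of $v$. Hence at most $|J|/D$ requests have type $(a,a')$.

Each wavelength thus serves a subset of one $J_a$ and at most $K^2|J|/D$ other requests. Counting the sets $A$ that avoid $W$ given indices, we obtain
$$
\frac{z^*}{z_{\rm IRC}}\le1-\prod_{i=0}^{W-1}\frac{K-K/W-i}{K-i}+\frac{WK^2}D.
$$
Letting $D\to\infty$ and then $K\to\infty$ gives $\beta_W$. □

## 7 Summary of the comparison of the upper bounds

The chain (2) can now be stated in quantitative form. For $X\in\{\mathrm{IRC},\mathrm{IS},\mathrm{PATH}\}$, let $\rho_X(m,W)$ be the supremum of $z_X/z^*$ over the instances with at most $m$ arcs, $W$ wavelengths and $z^*>0$.

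**Proposition 5** *There is an absolute constant $c$ such that, for all $W\ge1$ and $m\ge6W$,*
$$
\rho_{\rm IRC}(m,W)\le\frac1{\beta_W}=\lim_{m'\to\infty}\rho_{\rm IRC}(m',W),
$$
$$
\Big\lfloor\Big(\frac m{6W}\Big)^{1/3}\Big\rfloor\le\rho_{\rm IS}(m,W)\le c\,m^{8/17}(\log m)^{3/17},
$$
$$
\frac12\Big\lfloor\sqrt{m/6}\Big\rfloor\le\rho_{\rm PATH}(m,W)\le1+\sqrt{6m}.
$$
*The bounds of the second line also hold for the worst-case ratio $z_{\rm IS}/z_{\rm IRC}$. Those of the third line also hold for the worst-case ratio $z_{\rm PATH}/z_{\rm IS}$.*

**Proof.** Combine Propositions 1 to 4 with (2). □

Proposition 3 also compares the formulations instance by instance. Whenever the gap of PATH is $\Omega(\sqrt m)$, the MAX_IS bound is smaller than the PATH bound by a factor $\Omega(m^{1/34}/\log^{3/17}m)$.

## 8 Conclusions

For a fixed number of wavelengths, the three levels of the hierarchy have different orders of growth. Replacing paths by independent sets lowers the worst-case gap by a power of $m$. Imposing the demand constraints in the auxiliary problem lowers it by a further power of $m$, down to a constant.

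The exponent for MAX_IS lies between $1/3$ and $8/17$, and its exact value remains open. Our upper bound is expressed in the number of arcs, so in acyclic networks it improves on the $O(\sqrt n)$ bound of [7] only when the network is sparse. Our lower bounds use one-way links, and the corresponding ratios for symmetrical traffic are not determined here.
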